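# The Cube Dimension Governs the Approximability of Non-Rectangular Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust Markov decision processes (MDPs) guard against errors in the transition probabilities. Wiesemann, Kuhn and Rustem showed that they are tractable if the uncertainty decouples across states, and strongly NP-hard if the states share an uncertain parameter. We ask for which parameter sets this hardness survives approximation. The answer is governed by the *cube dimension*, the largest dimension in which the set has an approximately cubical affine image. For every convex parameter set, we give algorithms whose exponent is the cube dimension up to logarithmic factors, together with a corresponding lower bound. Under the gap exponential time hypothesis, this identifies all families of convex sets that admit quasi-polynomial time approximation schemes, and all symmetric families that admit polynomial time schemes. For sets described by a bounded number of convex quadratic constraints, in any dimension, we compute in polynomial time a near-optimal policy whose memory is independent of the numbers of states, actions and parameters.

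**Notation** We write $[x]^+=\max\{x,0\}$. The symbol $\mathbb E_\sigma$ denotes expectation over a uniformly distributed sign vector $\sigma$. All input data are rational, and $N$ is their encoding length. Unless stated otherwise, algorithms are randomised and succeed with probability at least $2/3$. They may draw from explicit rational distributions, which fair coins can simulate by rejection sampling.

## 1 Introduction

An MDP describes a system that is steered by successive decisions and perturbed by chance. Its transition probabilities are seldom known, and one unknown quantity often influences many of them.

We consider an MDP with $S$ states, $A$ actions, a known initial distribution, rewards $r(s,a,s')\in[0,1]$ and a discount factor $\lambda\in(0,1)$. The transition probabilities $p^\xi(s'|s,a)$ are affine functions of a parameter $\xi$. This parameter is fixed but unknown, and it lies in a convex body $\Xi\subset\mathbb R^q$. A policy $\pi$, which may be randomised and history dependent, earns

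$$J(\pi,\xi):=(1-\lambda)\,\mathbb E^{\xi,\pi}\Big[\sum_{t=0}^\infty\lambda^t r(s_t,a_t,s_{t+1})\Big]\in[0,1].\tag{1}$$

*Policy evaluation* minimises (1) over $\xi\in\Xi$, and *policy improvement* maximises this minimum over $\pi$. Wiesemann, Kuhn and Rustem [24] study the bounded parameter sets

$$\Xi=\{\xi\in\mathbb R^q:\ g_l(\xi)\ge0,\ l=1,\dots,L\},\tag{2}$$

where the $g_l$ are concave polynomials of degree at most two that are simultaneously positive at some point. Extending [10, 20], they solve both problems under *$s$-rectangularity*, that is, if the probabilities at different states vary independently. Without this assumption, they prove that policy evaluation is strongly NP-hard [24, Theorem 2.6].

Their reduction uses a polytope inside a high-dimensional cube, tailored to an integer program. It leaves open what happens over an ellipsoid, a norm ball, or any other set that a modeller has chosen in advance. We address this question for all convex sets through the cube dimension $d_\gamma(\Xi)$. This is the largest $k$ such that some affine image of $\Xi$ lies between $[-\gamma,\gamma]^k$ and $[-1,1]^k$.

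We obtain the following results, where $\epsilon$ is the additive error.

1. We strengthen the hardness theorem of [24]. Policy evaluation is NP-hard over *every* family of convex bodies of growing dimension, and strongly NP-hard already over Euclidean balls. Approximating it to a constant error over $\Xi$ is at least as hard as gap satisfiability with $d_\gamma(\Xi)$ variables.

2. For fixed $\lambda$ and $\epsilon$, we solve both problems over any convex body in time $\exp(O(d_\gamma(\Xi)\log^2 2\alpha))\,N^{O(1)}$. Here $\gamma$ depends only on $\lambda$ and $\epsilon$. The number $\alpha$ is at most $S$ in general, and at most $2$ for centrally symmetric sets.

3. Under the gap exponential time hypothesis, a family of convex bodies admits a quasi-polynomial time approximation scheme if and only if its cube dimensions are polylogarithmic in $q$. A symmetric family admits a polynomial time scheme if and only if they are $O(\log q)$.

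4. For the sets (2), the running time is $\exp(O(L\log^2 2L))\,N^{O(1)}$, whatever the dimension $q$. Under the same hypothesis, the exponent is optimal up to the logarithms. We also compute policies that are $\epsilon$-optimal among all history dependent policies and whose memory depends only on $L$, $\lambda$ and $\epsilon$.

The exact complexity of polyhedral robust MDPs was recently determined by Suilen and Pérez [22]. In the non-rectangular case, evaluation is $\forall\mathbb R$-complete, improvement is undecidable, and optimal policies can need infinite memory, although the value can be approximated to any precision. The best general algorithmic guarantees known to us are those of Li, Kuhn and Sutter [14]. Their global method has an iteration bound exponential in $q$, as does a grid search, while their faster method has an error that grows with the degree of non-rectangularity. The semidefinite approximations in [24] are likewise inexact in general. Particular couplings are treated in [6, 13, 15]. Our algorithms allow arbitrary affine couplings and replace $q$ with $d_\gamma(\Xi)$, which can stay bounded as $q$ grows.

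The closest work in method is that of Brandão and Harrow [4]. They approximate operator and tensor norms by combining nets with convex feasibility problems, at a cost controlled by Rademacher type. Banach space geometry is linked to the approximability of quadratic optimisation in [3]. The cube dimension is a form of the fat-shattering dimension of linear functionals [17]. We also borrow exhaustive sampling [1], median boosting [8, 12], the encoding of polynomials in parametric Markov chains [11], and the analysis of double oracle methods through threshold patterns [2]. The step that makes the upper bound fit the lower bound is to draw all samples from one computable reference chain and to pay for this by a change of measure.

Section 2 introduces the cube dimension and proves the hardness results. Sections 3 and 4 develop the algorithms for evaluation and improvement. Section 5 derives the classification, and Section 6 concludes.

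## 2 Robust MDPs and the Cube Dimension

We first specify the approximate problems. We then introduce two geometric quantities and show that large cubes cause hardness.

### 2.1 The Approximate Evaluation and Improvement Problems

We assume that the input contains a ball inside $\Xi$ and a ball around $\Xi$, and that weak membership in $\Xi$ can be tested in polynomial time. For a set (2), a strictly feasible point and an enclosing ball suffice. The ellipsoid method then minimises any explicit sum of maxima of affine functions over $\Xi$ to accuracy $\delta$, in time polynomial in the input length and $\log(1/\delta)$ [7, Theorem 4.3.13]. A small shift towards the centre of the inner ball makes its output exactly feasible.

A *family* is a sequence of such bodies $\Xi_q\subset\mathbb R^q$, $q=1,2,\dots$, with a common membership algorithm and with descriptions computable in time $q^{O(1)}$. An instance over a family may use any affine map from some $\Xi_q$ to transition kernels.

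Policies are represented by *controllers*. A controller has a finite memory, whose initial value may be random. It draws each action from a distribution determined by the memory and the current state, and it updates the memory as a function of the observed transition. Stationary policies need one memory state. Let $V:=\sup_\pi\min_{\xi\in\Xi}J(\pi,\xi)$, where the supremum is over all history dependent policies.

- **$\epsilon$-evaluation.** Given a controller $\pi$, find $\hat\xi\in\Xi$ with $J(\pi,\hat\xi)\le\min_\xi J(\pi,\xi)+\epsilon$.
- **$\epsilon$-improvement.** Find a controller $\pi$ and a number $z$ with $\min_\xi J(\pi,\xi)\ge z\ge V-\epsilon$.

If there is only one action, then a solution of either problem determines $V$ to within $\epsilon$.

In the algorithms we assume without loss of generality that $1/\epsilon\ge2$ is an integer. We set

$$H:=\frac1{\epsilon(1-\lambda)},\qquad T:=\Big\lceil\frac{\log(1/\epsilon)}{1-\lambda}\Big\rceil,$$

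so that $T\le H$ and $T/\epsilon=O(H\log H)$. Let $J_T$ and $V_T$ result from keeping only the terms $t<T$ in (1). Then $0\le J-J_T\le\epsilon$ and $0\le V-V_T\le\epsilon$. Since $\epsilon$ can be rescaled, it suffices to solve the truncated problems to accuracy $O(\epsilon)$.

### 2.2 Cube Dimension and Spread

For $\gamma\in(0,1]$, a *$(k,\gamma)$-witness* for $\Xi$ is an affine map $B:\mathbb R^q\to\mathbb R^k$ with

$$[-\gamma,\gamma]^k\subseteq B(\Xi)\subseteq[-1,1]^k.$$

The *cube dimension* $d_\gamma(\Xi)$ is the largest $k$ for which a witness exists. It is non-increasing in $\gamma$ and lies between $1$ and $q$. The *spread* of an instance is

$$\alpha:=\max_{s,a}\sum_{s'}\max_{\xi\in\Xi}p^\xi(s'|s,a)\in[1,S].$$

Such sums are known as Shtarkov sums in coding theory. Suppose that $\bar\xi-(\xi-\bar\xi)/\rho\in\Xi$ for some $\bar\xi\in\Xi$, some $\rho>0$ and all $\xi\in\Xi$. Non-negativity of the probabilities at these points gives $p^\xi\le(1+\rho)p^{\bar\xi}$, and hence

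$$\alpha\le1+\rho.\tag{3}$$

In particular, $\alpha\le2$ if $\Xi$ is centrally symmetric.

**Lemma 2.1**

*(a) Let $B:\Xi\to[-1,1]^k$ be affine. If for every $\sigma\in\{\pm1\}^k$ some $\xi\in\Xi$ satisfies $\sigma_iB_i(\xi)\ge\gamma$ for all $i$, then $B$ is a $(k,\gamma)$-witness.*

*(b) Any $(k,\gamma)$-witness can be rounded to a rational $(k,\gamma/4)$-witness whose length is polynomial in $\log(1/\gamma)$ and the description of $\Xi$.*

**Proof** If $y\in[-\gamma,\gamma]^k$ were outside the compact convex set $B(\Xi)$, some vector $u$ would satisfy $u^\top y>u^\top B(\xi)$ for all $\xi\in\Xi$. The point $\xi$ associated with the signs of $u$ gives $u^\top B(\xi)\ge\gamma\|u\|_1\ge u^\top y$. This contradiction proves (a).

For (b), the inner ball bounds the coefficients of $B$. The outer ball shows that polynomially many bits suffice to approximate $B/2$ within $\gamma/4$ on $\Xi$. Part (a) applies to this approximation with margin $\gamma/4$. ∎

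**Example 2.2** Every $(k,\gamma)$-witness satisfies $k\gamma\le\mathbb E_\sigma\max_{\xi\in\Xi}\sigma^\top B(\xi)$. Recall Massart's bound for finite sets $W\subset[-1,1]^k$:

$$\mathbb E_\sigma\max_{w\in W}\sigma^\top w\le\sqrt{2k\log|W|}.\tag{4}$$

Thus a polytope with $v$ vertices has $d_\gamma\le2\gamma^{-2}\log v$. For the $\ell_1$-ball, this is $O(\gamma^{-2}\log q)$.

For the $\ell_p$-ball with $1<p<\infty$, the rows $u_i$ of the linear part of $B$ have norm at most one in the dual space $\ell_{p'}$. The type inequality for this space gives $k\gamma\le\mathbb E_\sigma\|\sum_i\sigma_iu_i\|_{p'}\le C_pk^{1/\min\{2,p'\}}$. Hence $d_\gamma$ is bounded independently of $q$. The $\ell_\infty$-ball has $d_\gamma=q$.

For the sets of [24], the number of constraints controls both quantities.

**Proposition 2.3** *Let $\Xi$ be of the form (2).*

*(a) Every instance over $\Xi$ has $\alpha\le L+1$.*

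*(b) For a suitable inner product, $\Xi$ lies between concentric balls of radii $1/2$ and $L$.*

*(c) We have $d_\gamma(\Xi)\le L(2+\gamma^{-2})$.*

**Proof** See Appendix A. ∎

Part (c) is sharp up to a constant factor. Indeed, the identity map is a witness for the product of $L$ Euclidean unit balls of dimension $\lfloor\gamma^{-2}\rfloor$.

### 2.3 Complexity of Policy Evaluation over a Prescribed Set

We reduce from the following promise problem.

> **Gap-3SAT$_\eta$.**
>
> **Instance.** A set of clauses in $k$ Boolean variables, each with three literals.
>
> **Question.** Are the clauses satisfiable (yes), or does every assignment violate at least a fraction $\eta$ of them (no)?

**Theorem 2.4** *Suppose that we are given a rational $(k,\gamma)$-witness for $\Xi$ and an instance of Gap-3SAT$_\eta$ with $k$ variables. Set $\Delta:=\eta\gamma^6/128$.*

*(a) For any $\lambda$, one can construct in polynomial time a single-action robust MDP over $\Xi$ with $V=\lambda^6/2$ in the yes case and $V\ge\lambda^6(1/2+\Delta)$ in the no case.*

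*(b) For any $\zeta\in(0,1/2)$, one can construct such an MDP with $V\le\zeta$ in the yes case and $V\ge1-\zeta$ in the no case. The construction time and $1/(1-\lambda)$ are polynomial in the input length, $1/\Delta$ and $1/\zeta$.*

**Proof** Let $B$ be the witness, and identify assignments with vectors $x\in\{\pm1\}^k$. To the literal $\ell$ asserting $x_i=\varsigma$, where $\varsigma\in\{\pm1\}$, we assign

$$z_\ell(\xi):=\tfrac12\big(\gamma-\varsigma B_i(\xi)\big)\in[-1,1].$$

Let $F(\xi)\ge0$ be the average over all clauses of the product of the three numbers $z_\ell(\xi)^2$.

If $x$ satisfies all clauses, choose $\xi$ with $B(\xi)=\gamma x$. Every clause then contains a vanishing factor, so $F(\xi)=0$. In the no case, fix any $\xi\in\Xi$ and let $x$ be a sign vector of $B(\xi)$. Every literal violated by $x$ has $z_\ell(\xi)\ge\gamma/2$. Hence $F(\xi)\ge\eta(\gamma/2)^6=2\Delta$.

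A *trial* draws a clause uniformly and tosses, for each of its literals $\ell$, two independent $\pm1$-valued coins with mean $z_\ell(\xi)$. It succeeds if the product of the six coins is $1$, which happens with probability $(1+F(\xi))/2$. A trial is a Markov chain whose state records the clause, the number of tosses and the current product. Its transition probabilities $(1\pm z_\ell(\xi))/2$ are affine in $\xi$.

For (a), we draw the clause from the initial distribution and make the states at time $6$ absorbing. From then on, we pay reward $1$ per period if the trial succeeded. All other rewards are zero, so $J=\lambda^6(1+F(\xi))/2$.

For (b), we run $n:=\lceil2\Delta^{-2}\log(2/\zeta)\rceil$ trials in succession and keep count of the trials and successes in the state. This takes at most $7n$ periods. We then pay $1$ forever if the success frequency is at least $(1+\Delta)/2$. By Hoeffding's inequality, this event has probability at most $\zeta/2$ if $F(\xi)=0$, and at least $1-\zeta/2$ if $F(\xi)\ge2\Delta$. The choice $\lambda:=1-\zeta/(14n)$ ensures $\lambda^{7n}\ge1-\zeta/2$, and (b) follows. ∎

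**Corollary 2.5** *Over every family, $\epsilon$-evaluation is NP-hard in each of two regimes: for any fixed $\lambda$ with polynomially bounded $1/\epsilon$, and for any fixed $\epsilon<1$ with polynomially bounded $1/(1-\lambda)$. Over Euclidean unit balls, where $L=1$, it is strongly NP-hard in both regimes.*

**Proof** Ordinary 3SAT is the case where $1/\eta$ is the number of clauses. Take $q=k$. One can compute in polynomial time an ellipsoid that contains $\Xi_q$ and that fits inside $\Xi_q$ after shrinking about its centre by a factor $q^{O(1)}$ [7, Section 4.6]. The affine map that takes it to the unit ball is a $(q,q^{-O(1)})$-witness. We round this map by Lemma 2.1 and apply Theorem 2.4, with $\zeta<(1-\epsilon)/2$ in part (b).

For the unit ball, the identity is a $(q,1/q)$-witness. All numerators and denominators in the construction are then polynomially bounded. ∎

Thus, unless NP-hard problems are easy, a polynomial running time requires us to fix both $\lambda$ and $\epsilon$, whatever the shape of $\Xi$.

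## 3 Robust Policy Evaluation

We now show that policy evaluation is easy in the absence of large cubes. Our method guesses the reward to-go vectors of a worst-case parameter, one period at a time. Finding a parameter that fits these vectors is then a convex problem.

**Theorem 3.1** *There are absolute constants $c,C>0$ with the following property. Given any integer $d\ge d_{c/H^2}(\Xi)$, $\epsilon$-evaluation can be solved in time*

$$\exp\big(CH^6\,d\,\log^2 2\alpha\big)\,N^{C}.\tag{5}$$

*For sets of the form (2), this gives time $\exp(O(H^{10}L\log^2 2L))\,N^C$.*

### 3.1 Guessing a Reward To-Go Vector

Let $X$ be a finite set, and let $b_x:\Xi\to[0,1]$ be affine for each $x\in X$. Fix a target $\xi^*\in\Xi$ and a mesh $\theta$ such that $1/\theta$ is a positive integer.

**Lemma 3.2** *There are absolute constants $c_1,C_1>0$ with the following property. Let $d\ge d_{c_1\theta}(\Xi)$ and $m:=\lceil C_1d\,\theta^{-2}\log(16/\theta)\rceil$. If $x_1,\dots,x_m$ are drawn independently from any distribution $\mu$ on $X$, then with probability at least $1/2$,*

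$$\mathbb E_{x\sim\mu}|b_x(\xi)-b_x(\xi^*)|\le\theta+\max_{i\le m}|b_{x_i}(\xi)-b_{x_i}(\xi^*)|\qquad\forall\,\xi\in\Xi.\tag{6}$$

**Proof** See Appendix B. ∎

Given a distribution $\nu$ on $X$, we generate a *random hypothesis* $h:X\to[0,1]$ in three steps.

1. Draw $x_1,\dots,x_m$ from $\nu$ and labels $y_1,\dots,y_m$ uniformly from $\{0,\theta,\dots,1\}$, all independently.
2. Find $\xi\in\Xi$ that minimises $\max_i|b_{x_i}(\xi)-y_i|$ to accuracy $\theta$.
3. Let $h(x)$ be $b_x(\xi)$, rounded to the nearest multiple of $\theta$.

This procedure knows nothing about $\xi^*$. Nevertheless, a median of such hypotheses approximates the target on nearly all of $X$, with a probability whose lower bound does not depend on $|X|$.

**Lemma 3.3** *Let $n$ be odd with $2^n\ge4/\theta$, and let $w$ be the pointwise median of $n$ independent random hypotheses. With probability at least $2^{-5mn^2}$,*

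$$\nu\{x:\ |w(x)-b_x(\xi^*)|>64\theta\}\le2^{-n}.\tag{7}$$

**Proof** Call a function *accurate* at $x$ if its value is within $64\theta$ of $b_x(\xi^*)$. Let $h_1,\dots,h_n$ be the hypotheses, and let $k_j(x)$ count those among $h_1,\dots,h_{j-1}$ that are accurate at $x$. For the analysis only, define

$$Z_j:=\sum_x\nu(x)16^{-k_j(x)},\qquad\mu_j(x):=\nu(x)16^{-k_j(x)}/Z_j.$$

Since $Z_j\ge16^{-n}$, we have $\mu_j\le16^n\nu$.

Condition on $h_1,\dots,h_{j-1}$. The samples that satisfy (6) for $\mu=\mu_j$ have probability at least $1/2$ under $\mu_j^{\otimes m}$. They therefore have probability at least $16^{-nm}/2$ under $\nu^{\otimes m}$. Given the sample, all labels $y_i$ lie within $\theta/2$ of $b_{x_i}(\xi^*)$ with probability at least $(\theta/2)^m$. Both events occur for $h_j$ with probability at least

$$16^{-nm}(\theta/4)^m\ge2^{-5nm}.$$

In that case, the point $\xi$ found in Step 2 fits the labels within $3\theta/2$, so it agrees with $\xi^*$ on the sample within $2\theta$. By (6), and allowing for rounding, the mean error of $h_j$ under $\mu_j$ is at most $4\theta$. By Markov's inequality, $h_j$ is inaccurate on a set of $\mu_j$-measure at most $1/16$. Hence

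$$Z_{j+1}\le\big(\tfrac1{16}+\tfrac1{16}\big)Z_j=Z_j/8.$$

With probability at least $2^{-5mn^2}$ this holds for all $j\le n$, and then $Z_{n+1}\le8^{-n}$. Wherever the median is inaccurate, we have $k_{n+1}(x)\le n/2$ and thus $16^{-k_{n+1}(x)}\ge4^{-n}$. These points have $\nu$-measure at most $4^nZ_{n+1}\le2^{-n}$. ∎

### 3.2 The Evaluation Algorithm

We convert the controlled MDP into a Markov chain. Its state set $X$ consists of all memory–state pairs and two absorbing states, *win* and *lose*. From a memory–state pair, the chain simulates one transition $(s,a,s')$. With probability $\lambda$ it moves to the resulting pair. Otherwise it moves to *win* with probability $r(s,a,s')$ and to *lose* with the remaining probability.

The kernel $P^\xi$ of this chain is affine in $\xi$, and $J_T(\pi,\xi)$ is the probability of being in *win* at time $T$. Each row of $P^\xi$ at a memory–state pair arises by mixing rows of $p^\xi$ and applying a fixed stochastic map. Hence $\sum_y\max_\xi P^\xi(y|x)\le\alpha$ for all $x$.

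We compute upper bounds on the numbers $\max_\xi P^\xi(y|x)$ with error at most $1/|X|$. Let $\kappa\in[1,\alpha+1]$ be the largest row sum of these bounds. Normalising the rows yields a *reference kernel* $\bar P$ with $P^\xi\le\kappa\bar P$ for all $\xi\in\Xi$. If $\nu_t$ is the distribution at time $t$ under $\bar P$, then

$$\mathbb P^\xi(x_t=x)\le\kappa^T\nu_t(x)\qquad\forall\,\xi\in\Xi,\ x\in X,\ t\le T.\tag{8}$$

Set $\theta:=\epsilon/(129T)$, choose $m$ as in Lemma 3.2, and let $n$ be the least odd integer with $2^n\ge4\kappa^T/\theta$.

**Algorithm 3.1.** Randomised backward induction.

1. *Initialisation.* Let $w_T$ be the indicator function of *win*.

2. *Guessing.* For $t=T-1,\dots,0$, define $b_{t,x}(\xi):=\sum_yP^\xi(y|x)\,w_{t+1}(y)$. Let $w_t$ be the median of $n$ random hypotheses for these functions and the distribution $\nu_t$.

3. *Fitting.* Return a point $\hat\xi\in\Xi$ that minimises, to accuracy $2^{-n}$, the convex function
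$$R(\xi):=\sum_{t<T}\sum_{x\in X}\nu_t(x)\big[\,|b_{t,x}(\xi)-w_t(x)|-64\theta\,\big]^+.$$

**Proof of Theorem 3.1** Since $1/\theta=O(H\log H)$, we have $c/H^2\le c_1\theta$ if $c$ is small enough. Thus $d\ge d_{c_1\theta}(\Xi)$. Let $\xi^*$ minimise $J_T(\pi,\cdot)$. Conditionally on the earlier guesses, the $b_{t,x}$ are fixed affine functions with values in $[0,1]$, so Lemma 3.3 applies at each stage. With probability at least $2^{-5Tmn^2}$, (7) holds at all $T$ stages. In that event,

$$R(\xi^*)\le T2^{-n},\qquad R(\hat\xi)\le(T+1)2^{-n}.$$

For any $\xi\in\Xi$, telescoping gives

$$J_T(\pi,\xi)-\mathbb E\,w_0(x_0)=\sum_{t<T}\mathbb E^\xi\big[b_{t,x_t}(\xi)-w_t(x_t)\big].$$

Together with (8), this implies

$$\big|J_T(\pi,\xi)-\mathbb E\,w_0(x_0)\big|\le64T\theta+\kappa^TR(\xi).\tag{9}$$

The term $\mathbb E\,w_0(x_0)$ does not depend on $\xi$. Applying (9) to $\hat\xi$ and $\xi^*$, we obtain

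$$J_T(\pi,\hat\xi)-\min_{\xi\in\Xi}J_T(\pi,\xi)\le128T\theta+(2T+1)\kappa^T2^{-n}\le129T\theta=\epsilon.\tag{10}$$

We run the algorithm $2^{5Tmn^2+1}$ times, compute $J_T$ exactly for every output, and keep the output with the smallest value. It satisfies (10) with probability at least $1-e^{-2}$.

All $w_t$ take values on a fixed grid, so one run takes time polynomial in $N$, $H$, $m$ and $n$. Moreover, $T\le H$, $m=O(dH^2\log^3H)$ and $n=O(H\log2\alpha)$. Therefore $Tmn^2=O(H^6d\log^2 2\alpha)$, which proves (5). The bound for the sets (2) follows from Proposition 2.3. ∎

Further repetitions reduce the failure probability geometrically. One may instead enumerate all $Tmn$ sample points and labels. For fixed $\lambda$ and $\epsilon$, this gives a deterministic algorithm with running time $N^{O(d\log2\alpha)}$.

**Remark 3.4 (Rectangular Components)** Only the shared parameter needs a small cube dimension. Let $\pi$ be stationary, and let the transition rows at state $s$ be $p^\xi(\cdot|s,\cdot)+\psi_s$, where each $\psi_s$ ranges independently over its own polytope. Define $\alpha$ and $\bar P$ by maximising over $(\xi,\psi)$, and include a minimisation over $\psi$ in the definition of $b_{t,x}$. This function remains affine in $\xi$.

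For fixed $\xi$, the values $v_t$ of robust backward induction over $\psi$, started from $v_T=w_T$, satisfy componentwise

$$|v_t-w_t|\le|b_t(\xi)-w_t|+\max_\psi P^{\xi,\psi}|v_{t+1}-w_{t+1}|.$$

Unrolling this inequality gives (9) with $\mathbb E\,v_0(x_0)$ in place of $J_T$. By [24, Theorem 3.2], this number is within $\lambda^T$ of the worst case of (1) over $\psi$. The bound (5) therefore persists. Without a shared parameter there is nothing to guess, and the backward pass becomes the robust value iteration of [24].

## 4 Robust Policy Improvement

Optimal policies over non-rectangular sets can depend on the history [24, Proposition 2.4]. We first compete with all such policies over an arbitrary convex body. We then bound the required memory for the sets (2). In both arguments, each call to Algorithm 3.1 is repeated often enough that all calls satisfy (10) with probability at least $2/3$.

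### 4.1 Robust Policy Improvement over General Parameter Sets

**Theorem 4.1** *With $d$ as in Theorem 3.1, and after adjusting the constants $c$ and $C$, $\epsilon$-improvement can be solved in time $\exp(CH^6d\log^2 2\alpha)\,N^{O(T)}$.*

**Proof** We use the sequence form [23]. There are $M\le T(SA)^T$ sequences $u=(s_0,a_0,\dots,s_t,a_t)$ with $t<T$. A policy assigns to $u$ the product $y_u$ of its action probabilities along $u$. These vectors form the polytope $Y\subseteq[0,1]^M$ defined by

$$y\ge0,\qquad\sum_ay_{(s,a)}=1,\qquad\sum_ay_{(u,s,a)}=y_u.$$

Every $y\in Y$ is realised by a controller with at most $M+1$ memory states. Its truncated reward is $f(\xi)^\top y$. Here $f_u(\xi)\in[0,1]$ is the product of the initial and transition probabilities along $u$, the factor $(1-\lambda)\lambda^t$, and the expected reward of $(s_t,a_t)$. Rounding each entry up to a multiple of $\epsilon/M$ gives $\tilde f(\xi)\in[0,1]^M$ with $f^\top y\le\tilde f^\top y\le f^\top y+\epsilon$ on $Y$.

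For each $\tau\in\{0,\epsilon,\dots,1\}$, we start from $Y$ and repeat the following step. If the current polytope is empty, we reject $\tau$. Otherwise we compute its point $y$ of least Euclidean norm by convex quadratic programming, and we evaluate this policy to obtain $\hat\xi$. We accept $\tau$ if $f(\hat\xi)^\top y\ge\tau-2\epsilon$. If not, we add the constraint $\tilde f(\hat\xi)^\top y'\ge\tau$ to the polytope.

The point $y$ violates the new constraint by more than $\epsilon$. The next point $y'$ therefore satisfies $\|y'-y\|^2\ge\epsilon^2/M$. As $y'$ also lies in the previous polytope, minimality of $y$ gives $\|y'\|^2\ge\|y\|^2+\epsilon^2/M$. Squared norms in $Y$ are at most $M$, so at most $M^2/\epsilon^2+1$ evaluations are needed.

No $\tau\le V_T$ is rejected, because an optimal policy for $J_T$ satisfies every added constraint. The largest accepted $\tau$ is thus at least $V_T-\epsilon$. By (10), its policy guarantees $z:=\tau-3\epsilon\ge V-5\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

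### 4.2 Policies with Bounded Memory

For the sets (2), the memory can be made independent of the size of the instance, and $T$ can be removed from the exponent of $N$.

**Theorem 4.2** *There is a computable function $\Phi$ such that $\epsilon$-improvement over sets of the form (2) can be solved in time $\Phi(L,H)\,N^{O(1)}$, with an absolute exponent. The resulting controller has at most $\Phi(L,H)$ memory states.*

We first guard against finitely many parameters.

**Lemma 4.3** *Let $\Xi$ be of the form (2), and let $Z\subset\Xi$ be a finite set of rational points. One can compute a controller $\pi$ with $J_T(\pi,\xi)\ge V_T-\epsilon$ for all $\xi\in Z$. Its memory is bounded by a computable function of $|Z|$, $L$ and $H$. After a polynomial time rounding of the probabilities $p^\xi$, $\xi\in Z$, the running time is such a function times $N^{O(1)}$.*

**Proof** As in Section 3.2, compute a kernel $\bar p$ with $p^\xi\le\kappa\bar p$ on $\Xi$, where now $\kappa:=L+2$. For a transition $e=(s,a,s')$, let $\beta_e(\xi):=p^\xi(s'|s,a)/(\kappa\bar p(s'|s,a))\in[0,1]$, with $0/0:=0$. A change of measure gives

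$$J_T(\pi,\xi)=(1-\lambda)\,\mathbb E^{\bar p,\pi}\Big[\sum_{t<T}\lambda^t\,r(e_t)\,\kappa^{t+1}\prod_{i\le t}\beta_{e_i}(\xi)\Big].$$

Round each $\beta_e(\xi)$ down to a multiple of $\epsilon/(T\kappa^T)$, and call the resulting expression $\tilde J$. Then $0\le J_T-\tilde J\le\epsilon$.

Let the memory record the list of rounded vectors $(\beta_{e_i}(\xi))_{\xi\in Z}$ for the transitions observed so far, up to time $T$. There are at most $(T+1)(1+T\kappa^T/\epsilon)^{T|Z|}$ such lists. Under $\bar p$, the memory–state pairs form an MDP with a known kernel, and each $\tilde J(\cdot,\xi)$, $\xi\in Z$, is an ordinary expected total reward in it.

The memory determines the time. Hence the state–action frequencies of any policy in this MDP are reproduced by a policy that depends only on the current pair [21, Section 5.5]. A linear program over these frequencies therefore maximises $\min_{\xi\in Z}\tilde J(\pi,\xi)$ over all policies. Its value is at least $V_T-\epsilon$, and its solution yields the controller. ∎

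The next procedure is a double oracle method in the spirit of [2]. Set $K:=\lceil\exp(2+4(4L)^T/\epsilon)\rceil$.

**Algorithm 4.1.** Alternating generation of policies and parameters.

1. *Initialisation.* Let $Z_1$ consist of one point of $\Xi$. Perform Steps 2 and 3 for $j=1,\dots,K$.

2. *Policy Improvement.* Apply Lemma 4.3 to $Z_j$ to obtain $\pi^j$.

3. *Policy Evaluation.* For every probability vector $w\in\mathbb R^j$ whose entries are multiples of $\epsilon/j$, let $\pi^w$ be the controller that initially selects $\pi^i$ with probability $w_i$. Evaluate it to obtain $\xi^w$. Add all these points to $Z_j$ to form $Z_{j+1}$.

4. *Selection.* Among all rounds, return the $\pi^w$ with the largest value $J_T(\pi^w,\xi^w)$, together with $z:=J_T(\pi^w,\xi^w)-\epsilon$.

**Proof of Theorem 4.2** The number of evaluations, the sizes of the sets $Z_j$ and all memories are bounded in terms of $L$ and $H$. The rounding in Lemma 4.3 prevents encoding lengths from compounding across rounds. The running time thus follows from Theorem 3.1. By (10), the returned policy guarantees $z$. It remains to show that $z\ge V_T-4\epsilon$.

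Suppose instead that $J_T(\pi^w,\xi^w)<V_T-3\epsilon$ throughout the algorithm. Every probability vector in $\mathbb R^j$ is within $\ell_1$-distance $\epsilon$ of one used in Step 3. Thus every mixture of $\pi^1,\dots,\pi^j$ earns at most $V_T-2\epsilon$ at some point of $Z_{j+1}$. By the minimax theorem, there is a distribution $\mu_j$ on $Z_{j+1}$ such that $G_{ij}:=\mathbb E_{\xi\sim\mu_j}J_T(\pi^i,\xi)$ is at most $V_T-2\epsilon$ for all $i\le j$. For $i>j$ we have $Z_{j+1}\subseteq Z_i$, so $G_{ij}\ge V_T-\epsilon$. Hence $G_{ij}-G_{ji}\ge\epsilon$ whenever $i>j$, and

$$\sum_{i\ne j}\frac{G_{ij}}{i-j}\ \ge\ \epsilon\sum_{k=1}^K\frac{K-k}k\ \ge\ \epsilon K(\log K-1).\tag{11}$$

To bound this sum from above, use the inner product of Proposition 2.3 (b) and place the origin at the centre of the balls. A transition with probability zero at this interior point has probability zero throughout $\Xi$. For any other transition $e$, we can write $p^\xi(e)=p^0(e)(1+\langle u_e,\xi\rangle)$. Non-negativity on the inner ball gives $\|u_e\|\le2$.

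Let $\varrho\in[0,1]$ be the truncated, normalised reward of a path. A change of measure shows that

$$J_T(\pi,\xi)=\Big\langle\ \mathbb E^{0,\pi}\Big[\varrho\bigotimes_{t<T}(1,u_{e_t})\Big],\ (1,\xi)^{\otimes T}\Big\rangle.$$

Consequently $G_{ij}=\langle U_i,W_j\rangle$ for vectors with $\|U_i\|\le5^{T/2}$ and $\|W_j\|\le(1+L^2)^{T/2}$.

By Hilbert's inequality [9, Theorem 294], the matrix with zero diagonal and off-diagonal entries $1/(i-j)$ has spectral norm below $4$. We apply this in each coordinate of an orthonormal basis and use the Cauchy–Schwarz inequality. The left-hand side of (11) is then at most

$$4K\big(5(1+L^2)\big)^{T/2}\le4K(4L)^T.$$

This forces $\log K\le1+4(4L)^T/\epsilon$, which contradicts the choice of $K$. ∎

## 5 Classifying Parameter Sets

We now combine the upper and lower bounds. The latter rely on the following non-uniform form of the gap exponential time hypothesis [5, 16].

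**(Gap-ETH)** There are constants $\eta,\delta>0$ such that, for all sufficiently large $k$, no Boolean circuit of size $2^{\delta k}$ decides Gap-3SAT$_\eta$ with $k$ variables.

A family admits a *polynomial time approximation scheme* for one of our two problems if, for every fixed $\lambda$ and $\epsilon$, that problem can be solved over the family in time $N^{O(1)}$. A *quasi-polynomial time* scheme may take time $\exp(\log^{O(1)}N)$.

**Theorem 5.1** *The following statements hold for policy evaluation and for policy improvement. The algorithms are unconditional, and the impossibility claims assume Gap-ETH.*

*(a) A family $(\Xi_q)$ admits a quasi-polynomial time approximation scheme if and only if $d_\gamma(\Xi_q)\le\log^{O(1)}q$ as $q\to\infty$, for every fixed $\gamma$.*

*(b) A centrally symmetric family admits a polynomial time approximation scheme if and only if $d_\gamma(\Xi_q)=O(\log q)$ for every fixed $\gamma$.*

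*(c) For fixed $\lambda$ and $\epsilon$, the problem over the sets (2) can be solved in time $\exp(O(L\log^2 2L))\,N^{O(1)}$. For every $\lambda$, there is an $\epsilon>0$ for which time $\exp(o(L))\,N^{O(1)}$ is impossible.*

**Proof** The algorithms are those of Theorems 3.1 and 4.1. We use $\alpha\le N$ in (a), $\alpha\le2$ in (b), and Proposition 2.3 in (c).

For the converse, fix $\lambda$, and take $\gamma$ and $\eta$ rational without loss of generality. Set $\epsilon:=\lambda^6\eta(\gamma/4)^6/384$ and $k:=d_\gamma(\Xi_q)\le q$. By Lemma 2.1, $\Xi_q$ has a rational $(k,\gamma/4)$-witness of length $q^{O(1)}$. A formula in $k$ variables has at most $8k^3$ distinct clauses. Theorem 2.4 (a) thus converts it into a single-action instance over $\Xi_q$ of length $q^{O(1)}$, whose values in the yes and no cases differ by at least $3\epsilon$.

Suppose that an algorithm solves either problem on these instances to accuracy $\epsilon$ in time $\tau(q)$. Majority voting over polynomially many runs makes its error probability smaller than the reciprocal of the number of formulas. Some choice of random bits is then correct for all formulas. Hard-wiring these bits and the witness gives a circuit of size $(q\,\tau(q))^{O(1)}$ for Gap-3SAT$_\eta$. Gap-ETH therefore implies

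$$d_\gamma(\Xi_q)=O\big(\log q+\log\tau(q)\big).\tag{12}$$

This proves necessity in (a) and (b). For (c), apply (12) to the cubes $[-1,1]^L$. They are described by the $L$ constraints $1-\xi_l^2\ge0$ and have $d_1=L$. ∎

Table 1 lists some consequences. In particular, under Gap-ETH, the $\ell_p$-balls admit a polynomial time approximation scheme exactly when $p<\infty$.

| parameter set | cube dimension | complexity of approximation |
|---|---|---|
| ellipsoid, or $\ell_p$-ball with $1<p<\infty$ | $O(1)$ | polynomial |
| $\ell_1$-ball | $O(\log q)$ | polynomial |
| polytope with $q^{O(1)}$ vertices | $O(\log q)$ | at most quasi-polynomial |
| $L$ convex quadratic constraints | $O(L)$ | exponential in $L$, up to logarithms |
| cube | $q$ | exponential in $q$ |

Table 1: *Policy evaluation and improvement for fixed $\lambda$, $\epsilon$ and $\gamma$. Lower bounds assume Gap-ETH and a sufficiently small $\epsilon$.*

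## 6 Conclusion

The hardness theorem of Wiesemann, Kuhn and Rustem holds over every family of convex parameter sets. At fixed accuracy and discount factor, however, the difficulty is governed by the cube dimension. For the quadratically constrained sets of [24], this means that the number of constraints matters and the number of parameters does not. Ellipsoids of any dimension thus admit polynomial time approximation schemes and near-optimal policies of bounded memory, without any rectangularity.

Three limitations remain. First, our bounds grow rapidly with $H$, especially in Theorem 4.2, so the algorithms are not intended for numerical use. Second, $L$ counts all constraints, including any that are needed to keep the probabilities non-negative. Third, for asymmetric sets the upper and lower exponents differ by a factor $\log^2 2\alpha$. We leave open exactly which asymmetric families admit a polynomial time scheme.

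## References

[1] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58(1), 1999.

[2] A. Assos, I. Attias, Y. Dagan, C. Daskalakis, and M. Fishelson. Online learning and solving infinite games with an ERM oracle. arXiv:2307.01689, 2023.

[3] V. Bhattiprolu, E. Lee, and A. Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. In *STOC*, 2021.

[4] F. G. S. L. Brandão and A. W. Harrow. Estimating operator norms using covering nets. arXiv:1509.05065, 2015.

[5] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[6] V. Goyal and J. Grand-Clément. Robust Markov decision processes: Beyond rectangularity. *Mathematics of Operations Research*, 48(1), 2023.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

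[8] S. Hanneke, A. Kontorovich, and M. Sadigurschi. Sample compression for real-valued learners. In *ALT*, 2019.

[9] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

[10] G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2), 2005.

[11] S. Junges, J.-P. Katoen, G. A. Pérez, and T. Winkler. The complexity of reachability in parametric Markov decision processes. *Journal of Computer and System Sciences*, 119, 2021.

[12] B. Kégl. Robust regression by boosting the median. In *COLT*, 2003.

[13] N. Kumar et al. Dual formulation for non-rectangular $L_p$ robust Markov decision processes. arXiv:2502.09432, 2025.

[14] M. Li, D. Kuhn, and T. Sutter. Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets. arXiv:2305.19004, 2023.

[15] S. Mannor, O. Mebel, and H. Xu. Robust MDPs with $k$-rectangular uncertainty. *Mathematics of Operations Research*, 41(4), 2016.

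[16] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

[17] S. Mendelson and G. Schechtman. The shattering dimension of sets of linear functionals. *Annals of Probability*, 32, 2004.

[18] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152, 2003.

[19] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[20] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5), 2005.

[21] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[22] M. Suilen and G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

[23] B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 14(2), 1996.

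[24] W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. COMISEF Working Paper WPS-034, 2010. Journal version in *Mathematics of Operations Research*, 38(1), 2013. We use the numbering of the working paper.

## A Proof of Proposition 2.3

Parts (a) and (b) are instances of the classical rounding properties of the analytic centre [19]. We verify the constants.

Let $\bar\xi$ maximise $\prod_lg_l$ over $\Xi$. All $g_l$ are positive there, so $\bar\xi$ is an interior point. After translating and scaling, we may assume that $\bar\xi=0$ and

$$g_l(\xi)=1+a_l^\top\xi-\xi^\top Q_l\xi,\qquad Q_l\succeq0.$$

Stationarity gives $\sum_la_l=0$. For $\xi\in\Xi$, the numbers $1+a_l^\top\xi$ sum to $L$ and satisfy $1+a_l^\top\xi\ge\xi^\top Q_l\xi\ge0$. Hence

$$a_l^\top\xi\le L-1,\qquad\sum_l\xi^\top Q_l\xi\le L,\qquad\sum_l(a_l^\top\xi)^2\le L^2-L.$$

It follows that $g_l(-\xi/L)\ge1-(L-1)/L-1/L=0$. Thus (3) holds with $\rho=L$, which proves (a).

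For (b), define $\|\xi\|^2:=\sum_l[(a_l^\top\xi)^2+\xi^\top Q_l\xi]$. This form is positive definite because $\Xi$ contains no line. The preceding bounds give $\|\xi\|\le L$ on $\Xi$. Conversely, $\|\xi\|\le1/2$ implies $g_l(\xi)\ge1/4$ for all $l$.

For (c), let $B$ be a $(k,\gamma)$-witness with linear part $U$. We may assume that $k>L$. For each $\sigma\in\{\pm1\}^k$, choose $\xi_\sigma\in\Xi$ with $B(\xi_\sigma)=\gamma\sigma$. Set

$$\xi^\circ:=\mathbb E_\sigma\xi_\sigma\in\Xi,\qquad W:=\mathbb E_\sigma[\xi_\sigma\sigma^\top]\in\mathbb R^{q\times k}.$$

Then $B(\xi^\circ)=0$ and $UW=\gamma I$. The coordinates of $\sigma$ are orthonormal and have mean zero. Bessel's inequality therefore yields

$$\operatorname{tr}(W^\top Q_lW)\le\mathbb E_\sigma(\xi_\sigma-\xi^\circ)^\top Q_l(\xi_\sigma-\xi^\circ)=g_l(\xi^\circ)-\mathbb E_\sigma g_l(\xi_\sigma)\le g_l(\xi^\circ).$$

Let $D$ be the orthogonal projector of $\mathbb R^k$ onto $\{y:\nabla g_l(\xi^\circ)^\top Wy=0\ \forall l\}$, so that $\operatorname{tr}D\ge k-L$. The columns $z_1,\dots,z_k$ of $WD$ satisfy

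$$\nabla g_l(\xi^\circ)^\top z_j=0,\qquad\sum_jz_j^\top Q_lz_j\le g_l(\xi^\circ).$$

Define $\omega_j:=\sum_lz_j^\top Q_lz_j/g_l(\xi^\circ)$, with $0/0:=0$. Then $\sum_j\omega_j\le L$.

Since $g_l(\xi^\circ+tz_j)=g_l(\xi^\circ)-t^2z_j^\top Q_lz_j$, the point $\xi^\circ+tz_j$ lies in $\Xi$ whenever $t^2\omega_j\le1$. For all such $t$, the number $B_j(\xi^\circ+tz_j)=t\gamma D_{jj}$ lies in $[-1,1]$. Hence $\gamma^2D_{jj}^2\le\omega_j$. Summing over $j$ and applying the Cauchy–Schwarz inequality, we conclude that

$$k-2L\le\frac{(k-L)^2}k\le\sum_jD_{jj}^2\le\frac L{\gamma^2}.\qquad∎$$

## B Proof of Lemma 3.2

The lemma is a standard consequence of the following entropy bound. A function class $\mathcal F$ *$t$-shatters* the points $x_1,\dots,x_k$ if there are levels $v_1,\dots,v_k$ with this property: for every $\sigma\in\{\pm1\}^k$, some $f\in\mathcal F$ has $f(x_i)\ge v_i+t$ where $\sigma_i=1$, and $f(x_i)\le v_i$ elsewhere. Let $\operatorname{vc}(\mathcal F,t)$ be the largest size of a $t$-shattered set.

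**Theorem B.1 (Mendelson and Vershynin [18, Theorem 1])** *There are absolute constants $c_0,C_0>0$ such that, for every class $\mathcal F$ of functions bounded by $1$, every probability measure $\mu$ and every $t\in(0,1)$, the class can be covered by at most $(2/t)^{C_0\operatorname{vc}(\mathcal F,c_0t)}$ balls of radius $t$ in $L_2(\mu)$.*

**Proof of Lemma 3.2** Let $\mathcal F:=\{x\mapsto b_x(\xi):\xi\in\Xi\}$. If $\mathcal F$ $t$-shatters $x_1,\dots,x_k$, then the functions $B_i:=b_{x_i}-v_i-t/2$ take values in $[-1,1]$. By Lemma 2.1 (a), they form a $(k,t/2)$-witness. Thus $\operatorname{vc}(\mathcal F,t)\le d_{t/2}(\Xi)$.

We may assume that $c_0\le1$. Set $c_1:=c_0/16$ and $C_1:=128C_0$. For every empirical measure, Theorem B.1 provides a $\theta/8$-net of $\mathcal F$ whose cardinality has logarithm at most $C_0d\log(16/\theta)\le m\theta^2/128$. Clipping allows us to take the net with values in $[0,1]$. It induces a net of the same radius and size for the functions $\varphi_\xi(x):=|b_x(\xi)-b_x(\xi^*)|$.

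Symmetrisation and (4) now give

$$\mathbb E\sup_{\xi\in\Xi}\Big(\mathbb E_\mu\varphi_\xi-\frac1m\sum_i\varphi_\xi(x_i)\Big)\le2\,\mathbb E\,\mathbb E_\sigma\sup_{\xi\in\Xi}\frac1m\sum_i\sigma_i\varphi_\xi(x_i)\le2\Big(\frac\theta8+\frac\theta8\Big)=\frac\theta2.$$

The supremum on the left is non-negative because $\varphi_{\xi^*}=0$. By Markov's inequality, it is at most $\theta$ with probability at least $1/2$. Bounding the sample mean by the sample maximum yields (6). ∎
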